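# Random quantum models are unique and can be computed efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum model explains a table of probabilities by unknown states and unknown measurements. Such a model need not be unique, and computing one is NP-hard. We show that both difficulties disappear for random models. Suppose that a $d$-dimensional model contains polynomially many randomly oriented states of rank at most $d/3$ and polynomially many random balanced projective measurements. Then the data determine it among all $d$-dimensional quantum models, up to a unitary or antiunitary transformation, and a polynomial-time algorithm recovers it. For pure states, $O(d^2\log d)$ states and measurement outcomes suffice. Ordinary tomography of arbitrary states with known measurements already needs $d^2$ outcomes. In the pure case we also prove a stability bound that does not depend on the dimension.

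## 1 Introduction

Quantum models describe data by positive semidefinite (psd) matrices. In physics these matrices represent preparations and measurement devices. Stark [1] proposed using them for the users and items of a recommender system, with the aim of combining predictive power, tractability and interpretability.

Two questions underlie this proposal. *Do the data determine the model?* If they do not, a conclusion drawn from the fitted matrices may only reflect the choices of the fitting procedure. *Can the model be computed?* In [1], uniqueness is proved for a class of commuting examples, and it is suggested that uniqueness should also arise when the data force the matrices to the boundary of the psd cone. The models are computed by a heuristic.

We answer both questions for random models.

- **Uniqueness.** Random states of rank at most $d/3$ and random projective measurements are determined by their table of probabilities (Theorem 1). Competing models may use arbitrary states and measurements in dimension $d$. None of the true matrices needs to be close to rank one.
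- **Size.** For pure states, $O(d^2\log d)$ states and outcomes suffice. With a bounded number of outcomes per measurement, this number of states is optimal up to the logarithm.
- **Stability.** For pure states, every model that fits the data to a small constant relative error is close to the true model on average (Theorem 2).
- **Tractability.** In the same regimes, a spectral computation followed by one convex program recovers the model (Theorem 3).

Sections 2 and 3 contain preliminaries. Sections 4 to 6 describe the models, the algorithm and related work. Sections 7 to 9 state the results, and section 10 concludes. The proofs are in the appendix.

## 2 Notation

Users are labeled by $u\in[U]$, items by $i\in[I]$ and outcomes by $z\in[Z]$. We write $\mathcal H$ for the Hermitian $d\times d$ matrices with inner product $\langle X,Y\rangle=\operatorname{tr}XY$. The traceless subspace $\mathcal H_0$ has dimension $n=d^2-1$. The identity matrix is $\mathbb 1$, and $X_\pm$ are the positive and negative parts of $X$.

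For vectors, matrices and linear maps, $|\cdot|$ is the Euclidean (Frobenius) norm. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. The map $W\mapsto\langle Y,W\rangle X$ is written $|X)(Y|$. Linear maps $L$ on $\mathcal H$ are extended complex-linearly, and $\operatorname{Tr}L$ is the trace of $L$ as a map.

We set $\mathrm{Ad}_GX=GXG^*$ and $J_XY=XY+YX$. A *symmetry* is a map $X\mapsto VXV^*$ or $X\mapsto VX^TV^*$ with $V$ unitary. Uniform averages over finite sets are denoted by $\operatorname{avg}$. The letters $c,C$ denote positive absolute constants whose values may change.

## 3 Preliminaries

Let $\psi\in\mathbb C^d$ be a Haar-random unit vector, $\rho=\psi\psi^*$ and $x=\rho-\mathbb 1/d$. Since $\mathbb E\rho^{\otimes k}$ is the normalized projector onto the symmetric subspace,
$$\|X\|_\psi^2:=\mathbb E\langle\rho,X\rangle^2=\frac{|X|^2+(\operatorname{tr}X)^2}{d(d+1)},\qquad \|L\|_\psi^2:=\mathbb E|L\rho|^2=\frac{|L|^2+|L\mathbb 1|^2}{d(d+1)}.\tag{1}$$
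For $X,Y,W\in\mathcal H_0$ and $p\ge1$,
$$\mathbb E\langle x,X\rangle\langle x,Y\rangle\langle x,W\rangle=\frac{\langle Y,J_XW\rangle}{d(d+1)(d+2)},\qquad (\mathbb E|\langle x,X\rangle|^p)^{1/p}\le \frac{Cp|X|}{d}.\tag{2}$$
For the inequality, write a standard complex Gaussian vector as $g=|g|\psi$ and apply Bernstein's inequality to $g^*Xg$.

The Choi matrix of $L$ is $\mathcal C(L)=\sum_{kl}L(e_ke_l^*)\otimes e_ke_l^*$. Set $\vec G=\sum_kGe_k\otimes e_k$. Then
$$|\mathcal C(L)|=|L|,\qquad \mathcal C(\mathrm{Ad}_G)=\vec G\vec G^*,\qquad \operatorname{Tr}L=\vec{\mathbb 1}^*\mathcal C(L)\vec{\mathbb 1}.$$

We use the following facts. In the first two, $T_1,\dots,T_N$ are independent copies of an $m\times m$ self-adjoint random matrix $T$.

- *Matrix Chernoff* [18, Theorem 1.1]. If $0\preceq T\preceq R\,\mathrm{id}$, $\mathbb ET\preceq\mathrm{id}$ and $0<\delta\le1$, then $\mathbb P[\lambda_{\max}(\operatorname{avg}T_j)>1+\delta]\le me^{-N\delta^2/(3R)}$. If $\mathbb ET=\mathrm{id}$, the same bound holds for the event $\lambda_{\min}<1-\delta$.
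- *Matrix Bernstein* [18, Theorem 6.2]. If $T$ is symmetrically distributed and $\mathbb ET^p\preceq\frac{p!}2R^{p-1}\mathrm{id}$ for all $p\ge2$, then $\mathbb P[\|\operatorname{avg}T_j\|\ge s]\le2me^{-Ns^2/(2R(1+s))}$.
- *Uniform frequencies* [19, Chapter 8]. On a class of events of VC dimension $v$, the expected largest deviation between frequency and probability is at most $C\sqrt{v/N}$.

We also use symmetrization [19] and the standard perturbation bounds for eigenspaces and singular subspaces [20].

## 4 Quantum models

A $d$-dimensional *quantum model* consists of states $\rho_u\succeq0$ with $\operatorname{tr}\rho_u=1$ and measurements $E_{iz}\succeq0$ with $\sum_zE_{iz}=\mathbb 1$. It generates the probabilities
$$p_{uiz}=\operatorname{tr}(\rho_uE_{iz}).$$
Applying one symmetry to all matrices leaves these probabilities unchanged.

Throughout, $Z\ge2$ divides $d$. A *random measurement* is a Haar-random decomposition of $\mathbb 1$ into $Z$ projectors of rank $d/Z$. A *random core* with parameter $K$ is a family of independent states and measurements of one of two types.

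- **Pure core.** There are $4N$ Haar-random pure states and $\lceil N/Z\rceil$ random measurements, where $N=\lceil Kd^2\ln d\rceil$.
- **Mixed core.** There are $N$ states and $N$ random measurements, where $N=\lceil d^K\rceil$. The states are drawn from an arbitrary unitarily invariant distribution on states of rank at most $d/3$.

We consider models that contain a random core. All other users and items are arbitrary. The set $\Gamma$ of known entries consists of the pairs $(u,i)$ in which the user or the item belongs to the core.

## 5 Computation of quantum models

The row of probabilities of user $u$ is an unknown linear image of $\rho_u$. We look for the inverse of this map. Positivity of the states is a convex constraint on that inverse, so a single convex program suffices once a rough estimate is available.

**Algorithm 1.**

1. Center and whiten the rows of the core users. This gives vectors $w_u\in\mathbb R^n$.
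2. Estimate operators $J_X$ from the third moments of the $w_u$. Use them to compute rough estimates $\hat\rho_u$, together with psd matrices $F_u$ that are nearly orthogonal to these estimates.
3. Over affine maps $T:\mathbb R^n\to\mathcal H$, solve
$$\text{minimize }\operatorname{avg}_u\big[\langle F_u,Y_u\rangle+|Y_u-\hat\rho_u|^2\big]\quad\text{subject to }Y_u=T(w_u)\succeq0.\tag{3}$$
4. Solve the linear equations $\operatorname{tr}(\Theta Y_u)=1$ for $\Theta\in\mathcal H$. Output the states $\Theta^{1/2}Y_u\Theta^{1/2}$.
5. Compute all items, and then the remaining users, by least squares.

Appendix D specifies the first two steps. The algorithm is given $d$, the type of the core and its members. It does not need the spectra of the states.

## 6 Related work

**Matrix factorization.** Quantum models are normalized psd factorizations [3]. Finding a smallest one is NP-hard [2], and computing psd rank is complete for the existential theory of the reals [4]. Practical methods are heuristic [1, 5, 6]. Uniqueness has been characterized for factorizations of size two [7]. For nonnegative factorizations, separability gives both uniqueness and an efficient algorithm [8, 9].

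**Quantum theory.** The ambiguity of a model is the gauge freedom of self-consistent tomography [10, 11]. The closest uniqueness results concern self-testing under a dimension bound [12, 13, 14]. Navascués, Pál, Vértesi and Araújo [14] certify arbitrary pure states by adding auxiliary states and a tailored measurement for each pair of states. Their error bounds depend on the dimension, and they observe that no linear witness can certify a mixed state. Our measurements are independent of the states, and using the full table allows us to identify mixed states. Our proof of Theorem 2 shares with [14] the strategy of first forcing purity and then applying a Wigner-type theorem.

**Techniques.** Whitening followed by third moments is standard for latent variable models. The closest precedent for step 2 is the work of Chen, Li, Li and Zhang [15], who recover matrices from the traces of their double and triple products. For a pure core the full third-moment tensor is too noisy to be used directly, and we estimate only four of its slices. Step 3 is inspired by anchored convex programs for phase retrieval [16]. Property (A2) in the appendix uses the small-ball method [17].

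## 7 Uniqueness

**Theorem 1.** *Let $K$ be a sufficiently large constant and $d\ge d_0(K)$. With probability at least $0.99$, a random core of either type has the following property. Let $(\rho,E)$ be any model containing the core. Let $(\rho',E')$ be any $d$-dimensional quantum model with $|p'_{uiz}-p_{uiz}|\le\xi$ for all $(u,i)\in\Gamma$ and all $z$. Then there is a symmetry $S$ such that*
$$|\rho'_u-S\rho_u|\le d^C\xi,\qquad|E'_{iz}-SE_{iz}|\le d^C\xi\qquad\text{for all }u,i,z.$$

At $\xi=0$, the model is unique up to a symmetry. In particular, the data determine all missing entries. They also determine the tag hierarchies of [1], which are invariant under symmetries.

Some rank deficiency is necessary. If all $\rho_u\succeq s\mathbb 1/d$ with $0<s<1$, then
$$\rho'_u=\frac{\rho_u-s\mathbb 1/d}{1-s},\qquad E'_{iz}=(1-s)E_{iz}+\frac{s\operatorname{tr}E_{iz}}d\,\mathbb 1$$
is a different model with the same probabilities.

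The number of users cannot be reduced much either. Our random measurements form a manifold of dimension $d^2(1-1/Z)$, and each contributes $U(Z-1)$ independent numbers to the table. By the constant rank theorem, uniqueness fails almost surely if $U<d^2/Z$.

## 8 Dimension-free stability

On a pure core, $\operatorname{avg}_{u,i}\sum_z(p_{uiz}-1/Z)^2$ is of order $1/d$. The hypothesis of the next theorem therefore asks only for constant relative accuracy.

**Theorem 2.** *For every $\eta>0$ there are $\delta>0$, $K$ and $d_0$ such that, for $d\ge d_0$, a pure core has the following property with probability at least $0.99$. If a $d$-dimensional quantum model satisfies*
$$\operatorname{avg}_{u,i}\sum_z(p'_{uiz}-p_{uiz})^2\le\delta^2/d,$$
*then there is a symmetry $S$ with*
$$\operatorname{avg}_u|\rho'_u-S\rho_u|^2\le\eta,\qquad \frac1d\operatorname{avg}_i\sum_z|E'_{iz}-SE_{iz}|^2\le\eta.$$
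*All averages are over the core.*

Both conclusions are relative errors, because $|\rho_u|^2=1$ and $\sum_z|E_{iz}|^2=d$.

## 9 Recovery in polynomial time

**Theorem 3.** *Let $K$ be a sufficiently large constant, let $d\ge d_0(K)$, and let $(\rho,E)$ contain a random core of either type. Suppose that the entries in $\Gamma$ are given to accuracy $\xi\in(0,1)$. With probability at least $0.99$, Algorithm 1 outputs matrices within $d^C\sqrt\xi$ of $S\rho_u$ and $SE_{iz}$, for one symmetry $S$ and all $u,i,z$. Its running time is polynomial in $U,I,d$ and $\log(1/\xi)$.*

## 10 Conclusion

For random models, positivity alone removes the gauge freedom, and the remaining model can be found efficiently. For pure states the required number of settings exceeds that of ordinary tomography by only a logarithmic factor. This confirms, for random models, the suggestion of [1] that the boundary of the psd cone enforces uniqueness.

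Our results assume a large dimension and a unitarily invariant core. We have not optimized the polynomial size of the mixed core. Ranks strictly between $d/3$ and $d$ remain open.

## Appendix A. Properties of random cores

For pure cores we first choose $\delta$ small, then $K$ large, then $d$ large. The symbol $o(1)$ denotes a quantity that these choices make arbitrarily small, uniformly in everything else. Unless stated otherwise, averages are over the core.

Put $x_u=\rho_u-\mathbb 1/d$, $y_{iz}=E_{iz}-\mathbb 1/Z$ and $\kappa=d(1-1/Z)$. For core items, $\sum_zy_{iz}=0$ and $\sum_z|y_{iz}|^2=\kappa$. Split the users of a pure core into batches $B_1,\dots,B_4$ of size $N$.

We need two estimates. First, every linear map $\Delta$ on $\mathcal H$ satisfies
$$\mathbb E|\Delta(\psi\psi^*)\psi|^2\le\frac2d\|\Delta\|_\psi^2+\frac2{d^3}|\mathcal C(\Delta)\vec{\mathbb 1}|^2.\tag{4}$$
To see this, expand the sixth moments of $\psi$ into six pairings, each of weight $1/(d(d+1)(d+2))$. The two pairings that join only factors from opposite sides of the inner product contribute at most $2|\Delta|^2$. The other four sum to $|\mathcal C(\Delta)\vec{\mathbb 1}+\overrightarrow{\Delta\mathbb 1}|^2$. Now use (1).

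Second, fix $X\in\mathcal H_0$ with $|X|\le1$, and let $\sigma_u$ be independent random signs. By (2) and Cauchy–Schwarz, $T=\sigma d^3\langle x,X\rangle|x)(x|$ satisfies $\|\mathbb ET^p\|\le(Cp)^pd^{2p-2}$. Matrix Bernstein with $R=Cd^2$ gives, on one batch,
$$\mathbb E\big\|d^3\operatorname{avg}_u\sigma_u\langle x_u,X\rangle|x_u)(x_u|\big\|\le CK^{-1/2}.\tag{5}$$

**Lemma 4.** *With probability at least $0.999$, every batch satisfies (A1)–(A4), and the core items satisfy (A5). Here $X\in\mathcal H$, the linear map $\Delta$ on $\mathcal H$ and the orthogonal map $O$ on $\mathcal H_0$ are arbitrary.*

- **(A1)** $\big|\operatorname{avg}\langle\rho_u,X\rangle^2-\|X\|_\psi^2\big|\le\delta\|X\|_\psi^2$.
- **(A2)** $\operatorname{avg}|\langle\rho_u,X\rangle|\ge c\|X\|_\psi$ and $\operatorname{avg}|\Delta\rho_u|\ge c\|\Delta\|_\psi$.
- **(A3)** $\operatorname{avg}|\Delta(\rho_u)\psi_u|^2\le\delta^2\|\Delta\|_\psi^2+4d^{-3}|\mathcal C(\Delta)\vec{\mathbb 1}|^2$.
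- **(A4)** $\big|\operatorname{avg}\operatorname{tr}((Ox_u)^3)-\mathbb E\operatorname{tr}((Ox)^3)\big|\le\delta$.
- **(A5)** $\big\|\frac n\kappa\operatorname{avg}_i\sum_z|y_{iz})(y_{iz}|-\mathrm{id}\big\|\le\delta$ on $\mathcal H_0$.

*Proof.* Since $\langle\rho_u,X\rangle^2\le d(d+1)\|X\|_\psi^2$, matrix Chernoff gives (A1). For (A5), the term of each item has norm at most $2d^2/Z$. Its mean is $\mathrm{id}$, because unitary conjugation acts irreducibly on $\mathcal H_0$.

For (A3), let $q(\Delta)$ be half the right side. By (4), $q$ dominates the expectation of each summand for large $d$. Each summand is at most $|\Delta|^2\le4d^2\delta^{-2}q(\Delta)$. Apply matrix Chernoff, relative to $q$, on the $d^4$-dimensional space of maps.

By (2) and Paley–Zygmund, $|\langle\rho,X\rangle|\ge\|X\|_\psi/2$ has probability at least $c$. These events are unions of two half-spaces, so their VC dimension is $O(d^2)$. This proves the first part of (A2). For the second, take $X=\Delta^*g$ with $g$ standard Gaussian in $\mathcal H$ and average over $g$. The first and second moments of a Gaussian seminorm are comparable, which gives the claim.

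For (A4), put $\Phi_u=(Ox_u)^2$, so that $\operatorname{tr}((Ox_u)^3)=\langle Ox_u,\Phi_u\rangle$. Since $|O|\le d$, Cauchy–Schwarz gives
$$\big(\operatorname{avg}\sigma_u\langle Ox_u,\Phi_u\rangle\big)^2\le\frac{d^2}{N^2}\sum_{u,v}\sigma_u\sigma_v\langle x_u,x_v\rangle\langle\Phi_u,\Phi_v\rangle .$$
Every orthonormal basis of $\mathcal H_0$ satisfies $\sum_jX_j^2=(d-1/d)\mathbb 1$. Hence $Y\mapsto\operatorname{tr}(\Phi_u(OY)^2)$ is a psd quadratic form of trace at most $d$. The right side is therefore at most
$$\frac{d^2}N+\operatorname{avg}_u\Big\|\frac{d^3}N\sum_{v\ne u}\sigma_v\langle x_u,x_v\rangle|x_v)(x_v|\Big\|.$$
This expression does not depend on $O$, and by (5) its expectation is $O(K^{-1/2})$. Symmetrization and Markov's inequality give (A4). ∎

Properties (A1)–(A4) pass to the union of the batches. Write $\bar x=\operatorname{avg}x_u$. Summing or polarizing (A1) yields
$$\operatorname{avg}|\Delta\rho_u|^2=(1\pm\delta)\|\Delta\|_\psi^2,\quad \Big|\operatorname{avg}\langle\rho_u,X\rangle-\frac{\operatorname{tr}X}d\Big|\le\delta\|X\|_\psi,\quad|\bar x|\le\frac\delta d.\tag{6}$$

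## Appendix B. Proof of Theorem 2

We begin with an averaged form of Wigner's theorem.

**Lemma 5.** *If $O$ is orthogonal on $\mathcal H_0$ and $\mathbb E\operatorname{tr}((Ox)^3)\ge1-o(1)$, then $|O-S|=o(d)$ on $\mathcal H_0$ for some symmetry $S$.*

*Proof.* Take an orthonormal basis $(X_j)$ of $\mathcal H_0$ and set
$$\Omega_1=\sum_jOX_j\otimes X_j^T,\qquad\Omega_2=\sum_jOX_j\otimes X_j.$$
With $O\mathbb 1=0$, these are the Choi matrices of $O$ and of $X\mapsto O(X^T)$. They are partial transposes of each other, and $|\Omega_k|\le d$. Tracing out the first factor of $\Omega_k^2$ gives $(d-1/d)\mathbb 1$.

Put $\alpha_k=\lambda_{\max}(\Omega_k)/d\in[0,1]$ and $m_k=\operatorname{tr}\Omega_k^3/d^3\le\alpha_k$. By (2), the hypothesis says that $m_1+m_2\ge1-o(1)$. We claim that for $\{k,l\}=\{1,2\}$,
$$m_l\le\alpha_l(1-\alpha_k^2)+o(1),\qquad\alpha_1^2+\alpha_2^2\le1+o(1).\tag{7}$$

This is immediate if $\alpha_k<d^{-1/2}$. Otherwise let $v$ be a top unit eigenvector of $\Omega_k$. Since $\alpha_k^2d^2vv^*\preceq\Omega_k^2$, the squared Schmidt coefficients of $v$ are at most $1/(\alpha_k^2d)$. The partial transpose $R$ of $vv^*$ thus satisfies
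$$|R|=1,\qquad\|\alpha_kdR\|\le\sqrt d,\qquad\langle R,\Omega_l\rangle=\alpha_kd.$$
Write $\Omega_l=\alpha_kdR+M$. Then $|M|^2\le(1-\alpha_k^2)d^2$, the top eigenvalue of $M$ is within $\sqrt d$ of $\alpha_ld$, and $\operatorname{tr}\Omega_l^3=\operatorname{tr}M^3+O(d^{5/2})$. This proves (7).

With $s=\alpha_1\alpha_2$, (7) gives $(\alpha_1+\alpha_2)(1-s)\ge1-o(1)$. Squaring,
$$1-o(1)\le(1+2s)(1-s)^2\le1-s^2.$$
So $s=o(1)$, and one of the $\alpha_k$ is $1-o(1)$.

For this $k$ write $\sqrt d\,v=\vec G$. Then $|\Omega_k-\vec G\vec G^*|=o(d)$ and $|G|^2=d$. The bound on the Schmidt coefficients gives $\|G\|\le1+o(1)$. Hence $|G-V|^2=o(d)$ for a unitary $V$, and $|\Omega_k-\mathcal C(\mathrm{Ad}_V)|=o(d)$. ∎

*Proof of Theorem 2.* Let $x'_u,y'_{iz}$ be the traceless parts of $\rho'_u,E'_{iz}$. Positivity and normalization give
$$|x'_u|^2\le1,\qquad\sum_z|y'_{iz}|^2\le\kappa-\frac1d\sum_z(\operatorname{tr}E'_{iz}-d/Z)^2.\tag{8}$$

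By (A1), (A5) and (6), there are maps $W,W'$ within $O(\delta)$ of $\mathrm{id}$ in operator norm such that $\tilde x_u=W(x_u-\bar x)$ and $\tilde y_{iz}=W'y_{iz}$ satisfy
$$\operatorname{avg}\tilde x_u=0,\qquad n\operatorname{avg}|\tilde x_u)(\tilde x_u|=\mathrm{id}=\frac n\kappa\operatorname{avg}_i\sum_z|\tilde y_{iz})(\tilde y_{iz}|.$$
Define
$$A=n\operatorname{avg}|x'_u)(\tilde x_u|,\qquad B=\frac n\kappa\operatorname{avg}_i\sum_z|y'_{iz})(\tilde y_{iz}|.$$
Orthogonal projection gives
$$\operatorname{avg}|x'_u-A\tilde x_u|^2=\operatorname{avg}|x'_u|^2-\frac{|A|^2}n,\qquad \operatorname{avg}_i\sum_z|y'_{iz}-B\tilde y_{iz}|^2=\operatorname{avg}_i\sum_z|y'_{iz}|^2-\frac{\kappa|B|^2}n.\tag{9}$$
In particular, $|A|^2,|B|^2\le n$.

The difference $p'_{uiz}-\langle x'_u,y'_{iz}\rangle$ does not depend on $u$. Therefore
$$A^*B=\frac{n^2}\kappa\operatorname{avg}_{u,i}\sum_zp'_{uiz}\,|\tilde x_u)(\tilde y_{iz}|.$$
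With $p$ in place of $p'$, the right side is $(W^{-1})^*W'^{-1}$. By Bessel's inequality, this replacement changes it by a map of squared norm at most $(n^2/\kappa)\delta^2/d\le2n\delta^2$. Thus $|A^*B-\mathrm{id}|^2=o(n)$.

It follows that $\operatorname{Tr}A^*B=n-o(n)$. Hence $|A-B|^2=o(n)$, and $|A|^2,|B|^2=n-o(n)$. Moreover,
$$\|A^*A-\mathrm{id}\|_1\le|A|\,|A-B|+\sqrt n\,|A^*B-\mathrm{id}|=o(n).$$
Since $(s-1)^2\le|s^2-1|$ for $s\ge0$, the orthogonal polar factor $O$ of $A$ satisfies $|A-O|,|B-O|=o(d)$. Now (8) and (9) give
$$\operatorname{avg}|x'_u-Ox_u|^2=o(1),\quad\operatorname{avg}_i\sum_z\Big[|y'_{iz}-Oy_{iz}|^2+\frac{(\operatorname{tr}E'_{iz}-d/Z)^2}d\Big]=o(d).\tag{10}$$

In particular, $\operatorname{avg}\operatorname{tr}\rho_u'^2=1-o(1)$. States satisfy $\operatorname{tr}\rho^3\ge(\operatorname{tr}\rho^2)^2$, and $\operatorname{tr}X^3$ is $3$-Lipschitz on the unit ball. So $\operatorname{avg}\operatorname{tr}((Ox_u)^3)=1-o(1)$. By (A4) and Lemma 5, $|O-S|=o(d)$ for a symmetry $S$. By (A1) and (A5) we may replace $O$ by $S$ in (10), which proves the theorem. ∎

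## Appendix C. Proof of Theorem 1

We may assume that $\xi$ is below any fixed inverse power of $d$, since otherwise the conclusion is trivial for large $C$. We write $\tilde\xi$ for any quantity of norm at most $d^C\xi$.

### C.1 Steps common to both cores

**Lemma 6.** *There is a linear map $L$ with $\|L\|,\|L^{-1}\|\le d^C$ such that, for all users and items,*
$$L\rho_u\succeq0,\qquad L\rho_u=\rho'_u+\tilde\xi,\qquad L^*E'_{iz}=E_{iz}+\tilde\xi,\qquad L^*\mathbb 1=\mathbb 1+\tilde\xi.$$

*Proof.* Let $\mathcal RX=(\langle\rho_u,X\rangle)_u$ and $\mathcal EX=(\langle E_{iz},X\rangle)_{iz}$, with indices in the core. Measure their outputs with the weights $\operatorname{avg}_u$ and $\operatorname{avg}_i\sum_z$. Define $\mathcal R',\mathcal E'$ likewise. All four maps have operator norm at most $\sqrt d$.

The least singular values of $\mathcal R$ and $\mathcal E$ are at least $d^{-C}$. This follows from (A1) and (A5), or from the moment estimates in C.3 for a mixed core. Since $\mathcal R'\mathcal E'^*=\mathcal R\mathcal E^*+\tilde\xi$, the same holds for $\mathcal R'$ and $\mathcal E'$.

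Let $L_0=(\mathcal E')^+\mathcal E$, where $+$ denotes the pseudoinverse. Then $L_0\rho_u=\rho'_u+\tilde\xi$ for all users. Testing against the core users gives $L_0^*E'_{iz}=E_{iz}+\tilde\xi$, and summing over $z$ gives the last identity. The relation $\mathcal RL_0^*=\mathcal R'+\tilde\xi$ bounds the inverse. Finally, add $X\mapsto d^C\xi(\operatorname{tr}X)\mathbb 1$ to $L_0$ to obtain positivity. ∎

Next we split a map near the identity into a congruence and a remainder. Suppose that $|L-\mathrm{id}|\le cd$. Then the top eigenvalue of $\mathcal C(L)$ is simple. Write the corresponding spectral component as $\vec G\vec G^*$, with the phase chosen so that $G$ is closest to $\mathbb 1$. This gives
$$L=\mathrm{Ad}_G+\Delta,\qquad h:=|G-\mathbb 1|/\sqrt d\le C|L-\mathrm{id}|/d.\tag{11}$$
Since $\mathcal C(\Delta)\vec G=0$,
$$|\mathcal C(\Delta)\vec{\mathbb 1}|\le h\sqrt d\,|\Delta|,\qquad|\operatorname{Tr}\Delta|\le hd\,|\Delta|.\tag{12}$$

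The proof compares two bounds on $\operatorname{tr}\Delta\mathbb 1$. The measurements give an upper bound, and the states will give a lower bound.

**Lemma 7.** *Let $L$ be as in Lemma 6, with the splitting (11). Put $e^2=d^{-1}\operatorname{avg}_i\sum_z|E'_{iz}-E_{iz}|^2$. If (A5) holds, then*
$$\operatorname{tr}\Delta\mathbb 1\le C(\delta+h+e)|\Delta|+\tilde\xi.$$

*Proof.* For every core item, $\sum_z\langle LE_{iz},E'_{iz}\rangle=d+\tilde\xi$. Also $\operatorname{tr}L\mathbb 1=|G|^2+\operatorname{tr}\Delta\mathbb 1=d+\tilde\xi$. Since $E'_{iz}\preceq\mathbb 1$, we have $\sum_z\langle GE_{iz}G^*,E'_{iz}\rangle\le|G|^2$. Consequently,
$$\operatorname{tr}\Delta\mathbb 1\le\sum_z\langle\Delta E_{iz},E'_{iz}\rangle+\tilde\xi.$$
Substituting $E_{iz}=\mathbb 1/Z+y_{iz}$ and using $\sum_zy_{iz}=0$ gives
$$(1-1/Z)\operatorname{tr}\Delta\mathbb 1\le\sum_z\langle\Delta y_{iz},y_{iz}\rangle+\sum_z\langle\Delta y_{iz},E'_{iz}-E_{iz}\rangle+\tilde\xi.$$

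Average over $i$. By (A5), the first sum becomes at most $\frac\kappa n(\operatorname{Tr}\Delta-d^{-1}\operatorname{tr}\Delta\mathbb 1+\delta d|\Delta|)$. By (A5) and Cauchy–Schwarz, the second becomes at most $Ce|\Delta|$. Rearrange and use (12). ∎

### C.2 Pure cores

**Lemma 8.** *Suppose that $|L-\mathrm{id}|=o(d)$ and that $L\rho_u\succeq0$ on a batch satisfying (A1)–(A3). Then, on that batch, the remainder in (11) satisfies*
$$\operatorname{avg}|\Delta(\rho_u)\psi_u|=o(1)\|\Delta\|_\psi,\qquad\operatorname{avg}\operatorname{tr}\Delta\rho_u\ge c\|\Delta\|_\psi,\qquad\operatorname{tr}\Delta\mathbb 1\ge c|\Delta|.$$

*Proof.* The first claim follows from (A3), (12) and (1).

Let $g_u=G\psi_u/|G\psi_u|$, or $g_u=\psi_u$ if $G\psi_u=0$. Then $|g_u-\psi_u|\le2|(G-\mathbb 1)\psi_u|$, whose mean square is $o(1)$ by (6). Thus $\operatorname{avg}|\Delta(\rho_u)g_u|=o(1)\|\Delta\|_\psi$ as well.

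For $Q_u=\mathbb 1-g_ug_u^*$ we have
$$Q_u\Delta(\rho_u)Q_u=Q_uL(\rho_u)Q_u\succeq0,\qquad\|\Delta\rho_u-Q_u\Delta(\rho_u)Q_u\|_1\le2|\Delta(\rho_u)g_u|.$$
Put $t=\operatorname{avg}\|\Delta\rho_u\|_1$. By (A2), $t\ge c\|\Delta\|_\psi$. The display therefore gives $\operatorname{avg}\operatorname{tr}\Delta\rho_u\ge(1-o(1))t$, which proves the second claim.

Finally, $\operatorname{tr}\Delta\rho_u=\langle\rho_u,\Delta^*\mathbb 1\rangle$, so (A2) gives $\|\Delta^*\mathbb 1\|_\psi\le Ct$. By (6), $d^{-1}\operatorname{tr}\Delta\mathbb 1\ge t/2\ge c|\Delta|/d$. ∎

Apply the argument of Appendix B, and transform the competing model by $S^{-1}$. Then $e=o(1)$, and (6) gives $|L-\mathrm{id}|=o(d)$. Lemmas 7 and 8 yield
$$c|\Delta|\le\operatorname{tr}\Delta\mathbb 1\le o(1)|\Delta|+\tilde\xi.$$
Hence $\Delta=\tilde\xi$ and $G^*G=L^*\mathbb 1-\Delta^*\mathbb 1=\mathbb 1+\tilde\xi$. So $L=\mathrm{Ad}_V+\tilde\xi$ for a unitary $V$, and Lemma 6 proves the theorem for pure cores. The argument used only (A1)–(A5).

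### C.3 Mixed cores

Let $r=\lfloor d/3\rfloor$ and $\varepsilon=d^{-k}$, and assume $\xi\le\varepsilon$. A quantity is *negligible*, written $\nu$, if its norm is at most $d^C\varepsilon^c$ with $c,C$ independent of $k$. We choose the constant $k$ so that all negligible quantities below are smaller than the required inverse powers of $d$. Then we choose $K$.

For random matrices, $X\approx Y$ means $\mathbb E|X-Y|=\nu$, and $X\gtrsim0$ means $\mathbb E\|X_-\|_1=\nu$. In this subsection $\rho$ has the distribution of a core state. Let $Q$ be a uniformly random projector of rank $d-r$ with $Q\rho=0$, and draw such a $Q_u$ for each core user. For a random measurement put $P=\sum_{z\le Z/2}E_z$. Its rank lies in $[d/3,d/2]$.

**Sampling.** With probability at least $0.999$, the core averages of
$$\|(T\rho)_-\|_1,\quad\|(QT(\rho)Q)_-\|_1,\quad\|(TP)_-\|_1,\quad\|(T(\mathbb 1-P))_-\|_1\tag{13}$$
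are within $\varepsilon|T|$ of their expectations, for all linear maps $T$ on $\mathcal H$. Indeed, on $|T|\le1$ these functions are bounded by $d$ and $d$-Lipschitz in $T$. Hoeffding's inequality on a net of size $(Cd/\varepsilon)^{d^4}$ suffices.

We may also assume that (A5) holds with $\delta=\varepsilon$, and that the first three empirical moments of the states are accurate to $\varepsilon$. Since $\operatorname{tr}\rho^2\ge3/d$, the covariance of $\rho$ on $\mathcal H_0$ is $\tau^2\mathrm{id}$ with $2d^{-3}\le\tau^2\le1$.

**Two consequences of invariance.** Let $\Pi$ be a Haar-random projector, neither zero nor the identity, in dimension at most $d$. Every linear map $T$ satisfies
$$\mathbb E|T\Pi|\ge d^{-C}|T|.\tag{14}$$
This holds because $\mathbb E|\Pi)(\Pi|\succeq d^{-C}\mathrm{id}$ and $|T\Pi|\le\sqrt d\,|T|$.

Next, let $(F,\rho)$ be jointly unitarily invariant, with $0\preceq F\preceq\mathbb 1$ and $\operatorname{tr}F\ge2d/3$. Schur's lemma gives
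$$\mathbb E\langle F,\Delta\rho\rangle=a\operatorname{tr}\Delta\mathbb 1+b\operatorname{Tr}\Delta,\qquad\frac1{2d}\le a\le1,\quad|b|\le1.\tag{15}$$
Explicitly, $b=\mathbb E\langle F,\rho-\mathbb 1/d\rangle/n$ and $a=\mathbb E\operatorname{tr}F/d^2-b/d$.

**Lemma 9.** *The map $L$ of Lemma 6 equals $S+\nu$ for a symmetry $S$.*

*Proof.* Put $\Lambda=(L^*)^{-1}$ and $\omega=L\mathbb 1$. By Lemma 6 and (13),
$$L\rho\gtrsim0,\qquad\Lambda P\gtrsim0,\qquad\Lambda(\mathbb 1-P)\gtrsim0,\qquad\Lambda\mathbb 1\approx\mathbb 1.$$
Let $\Pi_m$ be a Haar-random projector of rank $m\ge r$. Couple it invariantly to $\rho$ so that its range contains that of $\rho$. Then $\Pi_m/m=\mathbb E[\rho\mid\Pi_m]$, and convexity gives $L\Pi_m\gtrsim0$. In particular, $LP\gtrsim0$ and $L(\mathbb 1-P)\gtrsim0$.

For psd matrices, $|XY|^2\le\|X\|\|Y\|\langle X,Y\rangle$. Hence, for matrices of norm at most $d^C$,
$$X\gtrsim0,\quad Y\gtrsim0,\quad\langle X,Y\rangle\approx0\quad\Longrightarrow\quad XY\approx0.\tag{16}$$
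We have $\langle LP,\Lambda(\mathbb 1-P)\rangle=\langle L(\mathbb 1-P),\Lambda P\rangle=0$. By (16),
$$LP\approx(LP)(\Lambda P)\approx\omega\,\Lambda P.$$

By (14), $LX=\omega\,\Lambda X+\nu$ for every $X\in\mathcal H$ with $|X|\le1$. The left side is Hermitian and $\|\Lambda^{-1}\|\le d^C$. So $\omega$ commutes, up to $\nu$, with every Hermitian matrix of unit norm. As $\operatorname{tr}\omega\approx d$, we get $\omega\approx\mathbb 1$. Thus $L\approx\Lambda$ and $L^*L\approx\mathrm{id}$.

Now take nested projectors $\Pi_{r+1}=\Pi_r+\psi\psi^*$, and put $A=L\Pi_r$ and $B=L\Pi_{r+1}$. Each of $A,B,\mathbb 1-A,\mathbb 1-B$ is $\gtrsim0$. Since $L$ preserves inner products up to $\nu$, (16) gives $A^2\approx A$, $B^2\approx B$ and $AB\approx A$. Therefore
$$L(\psi\psi^*)=B-A\approx(B-A)^2\succeq0.$$

By Lemma 4 and Markov's inequality, there is an auxiliary family of $O(d^2\log d)$ pure states that satisfies (A1)–(A4) and whose images under $L$ are all within $\nu$ of states. Those states, together with the competing core items, reproduce the probabilities of the auxiliary family to accuracy $\nu$. Section C.2 now gives $L=S+\nu$. ∎

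**Lemma 10.** *If $L=\mathrm{id}+\nu$ and $L\rho_u\succeq0$ on the core, then the remainder in (11) satisfies $\operatorname{tr}\Delta\mathbb 1\ge d^{-C}|\Delta|$.*

*Proof.* We have $G=\mathbb 1+\nu$. The projector $Q'_u$ onto $(G^*)^{-1}\operatorname{range}Q_u$ equals $Q_u+\nu$ and annihilates $G\rho_uG^*$. So $Q'_u\Delta(\rho_u)Q'_u\succeq0$. This relation and (12) are homogeneous in $\Delta$, so we may normalize $|\Delta|=1$. By (13), (15) and (12),
$$\mathbb E\|Q\Delta(\rho)Q\|_1\le\mathbb E\langle Q,\Delta\rho\rangle+\nu=a\operatorname{tr}\Delta\mathbb 1+\nu.$$

It remains to bound the left side from below. Put $\Pi=\mathbb 1-Q$, and let $v$ be a uniformly random unit vector in the range of $Q$. Since $\mathbb E[\rho\mid Q]=\Pi/r$, the left side is at least $r^{-1}\mathbb E|v^*\Delta(\Pi)v|$.

Condition on $v$ and apply (14) on $v^\perp$. This gives the lower bound $d^{-C}\mathbb E|v^*\Delta(\psi\psi^*)v|$, where $\psi$ is uniform on $v^\perp$. Next condition on $\psi$ and apply (14) to $vv^*$ on $\psi^\perp$. This gives the lower bound $d^{-C}\mathbb E|M_\psi|$, where $M_\psi$ is the compression of $\Delta(\psi\psi^*)$ to $\psi^\perp$. Finally, $|M_\psi|\le1$, so (1), (4) and (12) give
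$$\mathbb E|M_\psi|\ge\mathbb E|M_\psi|^2\ge\|\Delta\|_\psi^2-2\,\mathbb E|\Delta(\psi\psi^*)\psi|^2\ge c/d^2.\qquad∎$$

Transform the competing model by the inverse of the symmetry in Lemma 9. Then $\delta,h,e$ are negligible. Lemmas 7 and 10 give $d^{-C}|\Delta|\le\nu|\Delta|+\tilde\xi$. Hence $\Delta=\tilde\xi$, and the proof ends as in C.2. ∎

## Appendix D. Proof of Theorem 3

We first assume exact data. Since $\mathcal E$ is injective, whitening determines the centered and whitened states up to an orthogonal map. The algorithm is equivariant under such maps, so in the analysis we identify $\mathbb R^n$ with $\mathcal H_0$.

The affine maps in (3) correspond bijectively to linear maps $L$ with $Y_u=L\rho_u$. Write $f(L)$ for the objective. We will show that, after applying a symmetry to the true model, the minimizer is
$$L=\mathrm{Ad}_G\quad\text{with}\quad|G|\le2\sqrt d,\quad\|G^{-1}\|\le C.\tag{17}$$
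Step 4 then finds $\Theta=(GG^*)^{-1}$. The matrix $\Theta^{1/2}G$ is unitary, so steps 4 and 5 recover the model.

### D.1 Recovering the Hilbert space

**Lemma 11.** *Let $a,b\in\mathbb C^d$ be orthonormal. Let $\hat J_a,\hat J_b$ be within $\eta\le c$ of $J_{aa^*},J_{bb^*}$ in operator norm. Let $X_1,X_2\in\mathcal H$ be the top two right singular vectors of $\hat J_a\hat J_b$, and let $\hat J_1,\hat J_2$ be within $\eta$ of $J_{X_1},J_{X_2}$. Let $R:\mathbb C^{d\times d}\to\mathbb C^d$ take coordinates along the top $d$ right singular vectors of $(\hat J_1+\mathrm i\hat J_2)\hat J_a$. Then there are a symmetry $S$ and a vector $a'$ with $S(aa^*)=a'a'^*$ such that*
$$|RY-S(Y)a'|\le C\eta|Y|\quad\text{for all }Y.$$

*Proof.* The map $J_{aa^*}J_{bb^*}$ is the orthogonal projector onto the plane $\{\zeta ab^*+\bar\zeta ba^*:\zeta\in\mathbb C\}$. So $X_1,X_2$ are within $O(\eta)$ of an orthonormal basis of this plane. Up to a phase and an error $O(\eta)$, $(X_1+\mathrm iX_2)/\sqrt2$ is therefore $ab^*$ or $ba^*$.

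In the first case put $v=Ya$. Then
$$J_{ab^*}J_{aa^*}Y=vb^*+(a^*v)ab^*+(b^*v)aa^*.$$
The squared norm of this matrix is $|v|^2+3|a^*v|^2+|b^*v|^2$. The map thus has $d$ nonzero singular values, all in $[1,2]$, and the same kernel as the coisometry $Y\mapsto Ya$. By the perturbation bound, $R$ is within $O(\eta)$ of $Y\mapsto VYa$ for some unitary $V$.

In the second case, taking adjoints gives $Y\mapsto VY^T\bar a$ instead. ∎

After applying $S$ to the true model, we may assume that $R$ approximates $Y\mapsto Ya$.

### D.2 Pure cores

**Rough estimates.** Center and whiten on $B_1$, with target covariance $\mathrm{id}/(d(d+1))$, and apply the same affine map to all batches. Then $w_u=W(x_u-\bar x)$, where $\|W-\mathrm{id}\|=O(\delta)$ and $\bar x$ is the mean over $B_1$. For $X\in\mathcal H_0$ set
$$\hat J_X^{(j)}=d^3\operatorname{avg}_{u\in B_j}\langle w_u,X\rangle|w_u)(w_u|.$$

Let $j\ge2$, and let $X$ with $|X|\le2$ depend only on earlier batches. With probability at least $0.9999$,
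$$\|\hat J^{(j)}_X-J_X\|=O(\delta).\tag{18}$$
To prove this, apply (2), (5) and symmetrization to $W^*X$. By (A1), the terms containing $\bar x$ contribute $O(d|\bar x|)=O(\delta)$. Compressing $J_X$ to $\mathcal H_0$ changes it by $O(d^{-1/2})$.

Take two users of $B_1$, with state vectors $a,b$ and whitened rows $w_a,w_b$. For large $d$, $|a^*b|\le\delta$ with probability at least $0.9999$. Orthogonalizing $b$ then costs only $O(\delta)$. By (18), Lemma 11 applies with $\eta=O(\delta)$ to
$$\hat J_a=\hat J^{(2)}_{w_a},\quad\hat J_b=\hat J^{(2)}_{w_b},\quad\hat J_1=\hat J^{(3)}_{X_1},\quad\hat J_2=\hat J^{(3)}_{X_2}.$$

From now on all averages, and the program (3), refer to $B_4$. Define
$$v_u=\sqrt d\,R(w_u+w_a/d),\qquad\phi_u=\frac{v_u}{\max(|v_u|,\sqrt\delta)},\qquad\hat\rho_u=\phi_u\phi_u^*,\qquad F_u=\mathbb 1-\hat\rho_u.$$
Choose the phase of $\psi_u$ so that $\alpha_u=\sqrt d\,\psi_u^*a\ge0$. We claim that
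$$\operatorname{avg}(\phi_u-\psi_u)(\phi_u-\psi_u)^*\preceq o(1/d)\,\mathbb 1.\tag{19}$$

Since $\sqrt d(x_u+aa^*/d)a=\alpha_u\psi_u$, we have
$$v_u=\alpha_u\psi_u+\epsilon_u,\qquad\epsilon_u=\sqrt d\,(Mx_u+m).$$
Here $M:\mathcal H_0\to\mathbb C^d$ and $m\in\mathbb C^d$ are independent of $B_4$, with $\|M\|=O(\delta)$ and $|m|=O(\delta/d)$. By (A1), $\operatorname{avg}\epsilon_u\epsilon_u^*\preceq C\delta^2\mathbb 1/d$. By (2), applied to each coordinate, $\mathbb E|\epsilon_u|^4\le C\delta^4$.

The coefficient $\beta_u=\alpha_u/\max(|v_u|,\sqrt\delta)$ satisfies
$$|\beta_u-1|\le|\epsilon_u|/\sqrt\delta+\mathbf 1[\alpha_u<\sqrt\delta].$$
As $\mathbb P[\alpha_u<\sqrt\delta]\le\delta$, Markov's inequality gives $\operatorname{avg}(\beta_u-1)^4=O(\delta)$ with probability at least $0.9999$. By (A1), every matrix $A$ with $d$ columns satisfies
$$\operatorname{avg}|A\psi_u|^4\le C|A|^4/d^2.\tag{20}$$
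So for every unit vector $q$,
$$\operatorname{avg}|q^*(\phi_u-\psi_u)|^2\le2\operatorname{avg}(\beta_u-1)^2|q^*\psi_u|^2+\frac2\delta\operatorname{avg}|q^*\epsilon_u|^2\le\frac{C\sqrt\delta}d.$$
This proves (19).

**Exactness.** By (19), $f(\mathrm{id})=o(1)$. Both terms of $f$ are nonnegative on feasible maps. By (6), the minimizer therefore satisfies $|L-\mathrm{id}|=o(d)$. Split it as in (11). The map $\mathrm{Ad}_G$ is feasible, and
$$f(L)-f(\mathrm{Ad}_G)\ge\operatorname{avg}\big[\langle F_u,\Delta\rho_u\rangle+2\langle\Delta\rho_u,G\rho_uG^*-\hat\rho_u\rangle\big].\tag{21}$$
By Lemma 8 and (19), the first term averages to at least $c\|\Delta\|_\psi$. By (19) and (20), $\operatorname{avg}|G\rho_uG^*-\hat\rho_u|^2=o(1)$, so the second averages to $o(1)\|\Delta\|_\psi$. Minimality forces $\Delta=0$.

**Conditioning.** The matrix $G$ minimizes $G\mapsto f(\mathrm{Ad}_G)$. Setting the derivative to zero gives, for every unit vector $q$,
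$$\operatorname{avg}(1+2|G\psi_u|^2)(q^*G\psi_u)(\psi_u^*q)=3\operatorname{avg}(q^*\phi_u)(\phi_u^*G\psi_u)(\psi_u^*q).$$
By Hölder's inequality and (20), the left side has modulus at most $C|G^*q|/d$. Also $\operatorname{avg}|\phi_u^*G\psi_u-1|^4=o(1)$. Hence (6), (19) and (20) show that the right side is $(3+o(1))/d$. Thus $|G^*q|\ge c$, which proves (17).

### D.3 Mixed cores

**Rough estimates.** We use the conventions of C.3. Whitening to unit covariance gives $w_u=x_u/\tau+\nu$. For $x=\rho-\mathbb 1/d$, the invariant cubic $X\mapsto\mathbb E\langle x,X\rangle^3$ on $\mathcal H_0$ is a multiple of $\operatorname{tr}X^3$. Pairing the two tensors shows that the multiple is at least $d^{-C}$, because
$$\operatorname{tr}x^3\ge(\operatorname{tr}\rho^2)^2-\frac3d\operatorname{tr}\rho^2+\frac2{d^2}\ge\frac2{d^2}.$$

Rescale the third-moment tensor of the $w_u$ to the known norm of the tensor of $\operatorname{tr}X^3$. This determines $\langle Y,J_XW\rangle$ on $\mathcal H_0$ up to $\nu$. The components involving $\mathbb 1$ are known exactly. We obtain operators $\hat J_X=J_X+\nu|X|$ for all $X\in\mathcal H$.

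Draw a standard Gaussian $X\in\mathcal H$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. With probability $1-O(1/d)$, we have $\|X\|\le d$ and both extreme eigenvalue gaps exceed $d^{-2}$. Indeed, in this range, moving an extreme eigenvalue outwards by at most $1/d$ decreases the joint eigenvalue density by at most a constant factor.

The eigenvalues of $J_X$ are the sums $\lambda_j+\lambda_l$. The extreme eigenvectors of $\hat J_X$, signed to have positive trace, are therefore $aa^*+\nu$ and $bb^*+\nu$ with $a,b$ orthonormal. Lemma 11 gives $R$ with negligible error. Since $J_Y(va^*)a=Yv+(a^*Ya)v$,
$$R\hat J_YR^*-\langle Y,aa^*\rangle\mathbb 1=Y+\nu|Y|.$$
This expresses each $w_u$ as a matrix. The identity $\lambda_{\min}(x_u)=-1/d$ then determines $\tau$ up to $\nu$.

We obtain estimates with $|\hat\rho_u-\rho_u|\le\mu^2$ for a known negligible number $\mu>0$. Set $F_u=(\mathbb 1-\hat\rho_u/\mu)_+$. This is within $\mu$ of $F(\rho_u)$, where $F(\rho)=(\mathbb 1-\rho/\mu)_+$.

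**Exactness.** We have $f(\mathrm{id})=\nu$, so the minimizer is $\mathrm{id}+\nu$, and $G=\mathbb 1+\nu$ in (11). With probability at least $0.999$, the core average of $|F(\rho_u))(\rho_u|$ is within $\varepsilon$ of its mean. Then (21), (15), (12) and Lemma 10 give
$$f(L)-f(\mathrm{Ad}_G)\ge\frac{\operatorname{tr}\Delta\mathbb 1}{2d}-\nu|\Delta|\ge d^{-C}|\Delta|.$$
So $\Delta=0$, which proves (17).

### D.4 Finite precision

We may again assume that $\xi$ is below a sufficiently small inverse power of $d$. The centered rows have $n$ nonzero singular values, all between $d^{-C}$ and $d^C$. Whitening the top $n$ principal components of the perturbed rows therefore changes each $w_u$ by $\tilde\xi$, in suitable coordinates.

The subspaces used in step 2 are separated by gaps of at least $d^{-C}$. The choice of bases within them affects only the symmetry $S$. Hence $\hat\rho_u$ and $F_u$ change by $\tilde\xi$ and still satisfy the estimates used above. Fix these perturbed values.

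The objective in (3) is $d^{-C}$-strongly convex, and the relevant sublevel sets have radius at most $d^C$. Within that radius, a map that is feasible for the exact $w_u$ becomes feasible for the perturbed ones after adding $d^C\xi\,\mathbb 1$, and conversely. This changes the objective by $\tilde\xi$. Consequently, a solution of the perturbed program that is optimal within $\xi$ lies within $d^C\sqrt\xi$ of (17).

The constant map $Y_u=\mathbb 1$ is strictly feasible, so the ellipsoid method finds such a solution in polynomial time. By (17), steps 4 and 5 have condition numbers at most $d^C$. This completes the proof. ∎
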